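# The Optimal $\ell_1$ Error for Compressed Sensing with Sparse Deviations from Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-Gen models a signal as the output of a generator with $k$ latent variables plus an $l$-sparse deviation. Roughly $k+l$ measurements give it the same $\ell_2/\ell_1$ guarantee as LASSO. We ask whether it can also have the $\ell_1/\ell_1$ guarantee of LASSO. For a Gaussian linear generator in $\mathbb R^n$, we determine the best approximation factor over all matrices with $m$ rows and all decoders, including the leading constant. When $n$ is polynomial in $k$, and away from the thresholds $m=k,k^3,k^5,\dots$, the factor is asymptotic to $\frac{2}{\sqrt\pi}\sqrt{\log(n/m)}\,/D$, where $D$ is the largest odd integer with $k^D<m$. The factor therefore descends a staircase, and a bounded factor requires $\Omega(n)$ measurements whenever $k=n^{\Omega(1)}$. The upper and lower bounds extend to deep generators with a Gaussian output layer. We also show that for some linear generators the count $k+l$ fails by a polynomial factor for the $\ell_p/\ell_1$ guarantee with any fixed $p<2$.

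## 1 Introduction

Real signals never lie exactly in the model used to recover them. A compressed sensing guarantee is useful when it converts a small modeling error into a small reconstruction error. Sparse recovery does this in several norms at once. With $O(l\log(en/l))$ Gaussian measurements, $\ell_1$ minimization reconstructs every $x\in\mathbb R^n$ with $\ell_2$ error $O(\sigma/\sqrt l)$ and $\ell_1$ error $O(\sigma)$, where $\sigma$ is the $\ell_1$ distance from $x$ to the $l$-sparse vectors (Cohen et al., 2009). The second bound says that, up to a constant, the decoder does as well as the best approximation in the model.

Bora et al. (2017) replaced sparsity by a generative prior. Dhar et al. (2018) combined the two in Sparse-Gen, which allows sparse deviations from the range of a generator. They extended the $\ell_2$ bound to this model at an additive cost in measurements. Their experiments also report $\ell_1$ error, and in their transfer task this is the one norm in which the method falls behind when measurements are few. Their theory does not cover it.

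We ask how small the $\ell_1$ error of Sparse-Gen can be made, if both the matrix and the decoder may be designed for the generator. Take $G(z)=Wz$ with $W$ an $n\times k$ Gaussian matrix. Let $n=k^\beta$, $m=k^\alpha$ and $l\le k$, where $1<\alpha<\beta$ are fixed and $\alpha$ is not an odd integer. We prove that the best possible worst-case ratio of reconstruction error to modeling error is

$$
\Big(\frac{2}{\sqrt\pi}+o(1)\Big)\frac{\sqrt{\log(n/m)}}{D},\qquad D=\text{the largest odd integer below }\alpha. \tag{1}
$$

Thus nothing changes abruptly at $m=k^2$, while the error drops by a factor of $3$ at $m=k^3$ and by a further factor of $5/3$ at $m=k^5$.

The optimal matrix contains rows that are monomials in the weights of the generator. Dependence on the generator is essential: every matrix chosen independently of $W$, including the Gaussian matrix of Dhar et al., has ratio $\Omega(\sqrt{n/m})$. With our matrix, their $\ell_1$ program comes within a factor $2+o(1)$ of (1). A different decoder attains (1).

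## 2 Preliminaries

We observe $y=Ax$ with $A\in\mathbb R^{m\times n}$. Logarithms are natural, and $\Lambda=\log(n/m)$. We write $|\cdot|$ for the Euclidean norm in latent and hidden spaces, and $\operatorname{dist}_1$ for $\ell_1$ distance. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere.

**Sparse deviations.** Let $S_l$ be the set of $l$-sparse vectors, where $0\le l\le n$. For $G:\mathbb R^k\to\mathbb R^n$, the Sparse-Gen model and its modeling error are
$$
S_{l,G}=G(\mathbb R^k)+S_l,\qquad \sigma_{l,G}(x)=\operatorname{dist}_1(x,S_{l,G}).
$$
The *Sparse-Gen program* outputs $G(\hat z)+\hat\nu$, where $(\hat z,\hat\nu)$ solves
$$
\min_{z,\nu}\|\nu\|_1\quad\text{s.t.}\quad A(G(z)+\nu)=y. \tag{2}
$$
We read $l\log(en/l)$ as $0$ when $l=0$.

**Generators with a Gaussian output layer.** These have the form $G(z)=WH(z)$. The matrix $W\in\mathbb R^{n\times c}$ has independent $N(0,1)$ entries and rows $w_1,\dots,w_n$. The fixed map $H:\mathbb R^k\to\mathbb R^c$ represents the hidden layers. We assume only that $H$ is differentiable at some point, with Jacobian of rank $k$ there. The *Gaussian linear generator* is the case $c=k$, $H(z)=z$.

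### 2.1 Recovery guarantees

**Definition 1.** The *optimal factor* $C_m(l,G)$ is the infimum of all $C$ for which some $A\in\mathbb R^{m\times n}$ and some $\Delta:\mathbb R^m\to\mathbb R^n$ satisfy
$$
\|x-\Delta(Ax)\|_1\le C\,\sigma_{l,G}(x)\qquad\text{for all }x\in\mathbb R^n. \tag{3}
$$

We use two variants of standard null space arguments (Cohen et al., 2009; Dhar et al., 2018). The first is the $\ell_2$ guarantee for a linear model.

**Fact 1.** *There is an absolute constant $K_0$ with the following property. If $V\subseteq\mathbb R^n$ is a subspace and $K_0(\dim V+l\log(en/l)+\log(en))\le m\le n$, then some matrix $A_0$ with at most $m/2$ rows satisfies*
$$
\|\eta\|_2\le K_0\sqrt{\frac{\log(en/m)}{m}}\;\operatorname{dist}_1(\eta,V+S_{2l})\qquad\text{for all }\eta\in\ker A_0 .
$$
*A Gaussian matrix does so with high probability.*

The second is a necessary condition for (3).

**Fact 2.** *If (3) holds and $v$ lies in the range of the Jacobian of $G$ at some point, then $\|v\|_1\le(C+1)\operatorname{dist}_1(v,\ker A)$.*

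## 3 The moment measurement framework

Measurements that ignore the generator lose a polynomial factor in $\ell_1$.

**Proposition 1.** *Let $G$ have a Gaussian output layer, and let $A$ be independent of $W$. With probability at least $1-e^{-m/2}-e^{-n/25}$, every decoder satisfying (3) has $C\ge\frac14\sqrt{n/m}-1$.*

We therefore adapt the matrix to $W$. Fix an odd integer $D$. The *moment matrix of degree $D$* consists of the matrix $A_0$ of Fact 1 for $V=W\mathbb R^c$, together with the measurements
$$
x\longmapsto\sum_{i=1}^n x_i\,P(w_i)
$$
for all monomials $P$ of odd degree at most $D$ in $c$ variables. For $c\ge2$ this adds at most $2c^D$ rows.

To describe the decoder, call a triple $(u,\nu,e)\in\mathbb R^c\times S_l\times\mathbb R^n$ an *explanation* of $y$ if $A(Wu+\nu+e)=y$. Its *cost* is $\|e\|_1$. An explanation of least cost exists, since finding one amounts to finitely many linear programs. Given a parameter $\lambda$, the decoder has three steps.

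1. Find $\hat u$ such that $|\hat u-u|\le\lambda\|e\|_1$ for every explanation $(u,\nu,e)$ of $y$.
2. Form $x^0=Wu^0+\nu^0+e^0$ from an explanation of least cost.
3. Output $W\hat u+\hat\nu$, where $\hat\nu$ keeps the $l$ entries of $x^0-W\hat u$ of largest magnitude.

Step 1 looks for a center of all the explanations. This avoids the factor of two that the triangle inequality costs when one simply returns the cheapest explanation. The main task is to show that a center exists for the smallest possible $\lambda$.

## 4 Theoretical Analysis

All proofs appear in the Appendix. Our first lemma shows that any bounded number of explanations have a center.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ and integer $M\ge1$ there is $K$ with the following property. Suppose that $D$ is odd, $\Lambda\ge KD^2$, $c\ge\log^4n$ and $m\ge K(c^D+l\log(en/l))$. Let $A$ be the moment matrix of degree $D$. With probability at least $1-1/n$ over $W$, for every $y$ and any $M+1$ explanations $(u_j,\nu_j,e_j)$ of $y$, there is a point $\bar u$ with*
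$$
|\bar u-u_j|\le(1+\varepsilon)^2\,\frac{\sqrt{2\Lambda}}{nD}\,\|e_j\|_1\qquad\text{for all }j.
$$

The proof projects the rows $w_i$ onto the span of the differences $u_j-u_0$. Almost all the projections have length at most about $\sqrt{2\Lambda}$, and $A_0$ controls the exceptions. A radial Chebyshev polynomial is bounded by one on a ball of this radius and has slope about $D/\sqrt{2\Lambda}$ at the origin. It converts the measured moments into a center. A dimension-free Helly theorem will then give a center for all explanations at once.

Our second lemma shows that an arbitrary matrix behaves like a moment matrix of low degree. For a function $F$, let $\hat F_j$ be its coefficients in the Hermite basis orthonormal under $N(0,1)$.

**Lemma 2.** *Let $B\in\mathbb R^{n\times k}$ have nonzero rows $b_i$ with $|\langle b_i,b_j\rangle|\le\mu|b_i||b_j|$ for $i\ne j$, where $\mu\le1$. Let $g\sim N(0,I_k)$. For every $A\in\mathbb R^{m\times n}$ there is an odd function $F:\mathbb R\to[-1,1]$ such that*
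$$
\mathbb E\operatorname{dist}_1(Bg,\ker A)=n\max_i|b_i|\cdot\hat F_1,
\qquad
\sum_{j\ge d}\hat F_j^2\le\frac mn+\sqrt m\,\mu^d\quad\text{for all }d\ge1 .
$$

This lemma is deterministic, so it applies to any generator whose Jacobian has incoherent rows. It forces $F$ to be close to a polynomial of degree $D$ on a long interval. Bernstein's inequality then bounds $\hat F_1$. The extremal case of that inequality is again the Chebyshev polynomial, so the two lemmas give the same constant.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $K$ with the following property. Let $G$ have a Gaussian output layer with $k\ge\log^4n$, and let $D$ be odd with $\log(n/m)\ge KD^2$. Each of the following holds with probability at least $1-1/n$.*

*(a) If $m\ge K(c^D+l\log(en/l))$, then*
$$
C_m(l,G)\le(1+\varepsilon)\,\frac{2}{\sqrt\pi}\,\frac{\sqrt{\log(n/m)}}{D}.
$$
*With the moment matrix of degree $D$, every solution of the Sparse-Gen program satisfies (3) with twice this factor.*

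*(b) If $m\le(k/\log^4n)^{D+2}$, then for every $l\ge0$,*
$$
C_m(l,G)\ge(1-\varepsilon)\,\frac{2}{\sqrt\pi}\,\frac{\sqrt{\log(n/m)}}{D}.
$$

Formula (1) follows at once. It also holds for deep generators whose last hidden layer has width $c=k^{1+o(1)}$. Since $D$ may grow with $n$, we obtain the order of the optimal factor throughout the range of $m$, including at the thresholds.

**Corollary 1.** *There is an absolute constant $K_1$ such that the following holds. For the Gaussian linear generator with $k\ge\log^5n$ and $K_1(k+l\log(en/l))\le m<n$, with probability at least $1-2/n$,*
$$
C_m(l,G)=\Theta\Big(1+\sqrt{\log(n/m)}\;\frac{\log k}{\log m}\Big).
$$

For these generators and $l=o(n)$, a bounded factor is therefore attainable with $o(n)$ measurements when $k=n^{o(1)}$. If $k\ge n^\kappa$ for a fixed $\kappa>0$, Theorem 1(b) with a fixed $D$ shows that it is not. A latent dimension of $n^{0.01}$ already forces $m=\Omega(n)$.

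### 4.1 Other generators and other norms

For Gaussian generators the loss is at most of order $1+\sqrt{\log(n/m)}$. For other linear generators, sparse deviations can make it polynomial. The loss then affects each of the classical guarantees
$$
\|x-\Delta(Ax)\|_p\le C\,l^{1/p-1}\sigma_{l,G}(x)\qquad\text{for all }x\in\mathbb R^n \tag{4}
$$
with $p<2$. Our example is the low-rank approximation of the Walsh matrix due to Alman and Williams (2017), read as a Sparse-Gen model.

**Theorem 2.** *Let $n=2^r$, $1\le l\le n$ and $d=\lceil\sqrt{2r\log(2n/l)}\,\rceil$. There is a linear generator with $k=\sum_{j\le d}\binom rj$ such that, for every $p\in[1,2]$, guarantee (4) requires*
$$
m\ge\min\Big\{\frac n2,\ \frac{l}{4C^2}\Big(\frac nl\Big)^{2/p-1}\Big\}.
$$
*Conversely, for every linear generator, $O(k+l(n/l)^{2/p-1}\log(en/l))$ measurements give (4) with an absolute constant $C$.*

If $l=n^{1-\tau}$ for a small fixed $\tau>0$, then $k\le(er/d)^d=n^{O(\sqrt\tau\log(1/\tau))}$, which is less than $l$. The required number of measurements then exceeds $k+l$ by a factor of order $n^{\tau(2/p-1)}$. Among $p\in[1,2]$, the additive count of Dhar et al. thus holds for all linear generators only at $p=2$.

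## 5 Related Work

Cohen et al. (2009) characterized guarantees such as (3) and (4) for sparse vectors by null space properties. Bourrier et al. (2014) extended the characterization to arbitrary models and proved lower bounds for $\ell_2/\ell_2$ recovery. Like Lemma 3 of Dhar et al. (2018), these characterizations leave a factor of two between necessity and sufficiency. The decoder of Section 3 removes that factor asymptotically in our setting.

The lower bounds for generative priors of Kamath et al. (2020) and Liu and Scarlett (2020) concern Euclidean error and show that the counts of Bora et al. (2017) are essentially tight. For a linear model without deviations, $O(k\log k)$ sampled coordinates give an $\ell_1/\ell_1$ guarantee for each fixed signal with constant probability (Chen and Dereziński, 2021; Parulekar et al., 2021). Theorem 1 shows that requiring this for all signals can raise the count to $\Omega(n)$.

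The closest geometric precedent we know is due to Figiel et al. (1991). Their results imply that a well-bounded operator on $L_1$ fixing the span of $k$ Gaussian variables has rank exponential in $k$. This concerns linear reconstruction in unbounded ambient dimension, whereas our decoders are arbitrary and $n$ may be polynomial in $k$. Charikar and Sahai (2002) and Lee et al. (2005) used Walsh vectors to obstruct linear dimension reduction in $\ell_1$. Theorem 2 is a short combination of that idea with the Alman–Williams construction.

Several of our tools come from other problems. Diakonikolas et al. (2017) used Hermite expansions along nearly orthogonal directions to prove statistical query lower bounds. They also showed that high moments remove a square root of a logarithm from the error of robust mean estimation. Lemma 2 and the moment matrix are analogues of these ideas for linear measurements. Ghorbani et al. (2021) found a staircase governed by polynomial degree in the risk of kernel and random feature methods. Lemma 4 below is a version for balls of the dimension-free Helly theorem of Adiprasito et al. (2020).

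## 6 Conclusion and Future Work

The uniform $\ell_1/\ell_1$ guarantee of sparse recovery does not survive the addition of a generative prior. For Gaussian linear generators we found the optimal factor, with its leading constant, together with a matrix and a decoder that attain it.

Our results are for noiseless measurements, and we do not know whether the optimal decoder can be implemented efficiently. For linear generators the program (2) is a linear program, so a factor $2+o(1)$ is the most that efficiency can cost. It also remains to describe the transitions near $m=k^3,k^5,\dots$, and to understand the optimal factor when the output layer is trained.

## A Proofs of theoretical results

In A.2 and A.4, the parameters $\varepsilon$ and $M$ are fixed. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in all other parameters and choices, and constants in $O(\cdot)$ may depend on $\varepsilon$ and $M$. Note that $\log n\ge\Lambda\ge K$ and $D=o(\sqrt\Lambda)$.

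We use the following standard Gaussian estimates (see Vershynin, 2018).

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- For a standard Gaussian $j\times c$ matrix $X$, the largest singular value has mean at most $\sqrt j+\sqrt c$. If $j\ge c$, the smallest has mean at least $\sqrt j-\sqrt c$. Also $\mathbb E\max_{|u|=1}\|Xu\|_1\le\sqrt{2/\pi}\,j+\sqrt{jc}$.
- A scaled Gaussian matrix with a sufficiently large multiple of $a+\log N$ rows preserves norms within a factor $1\pm\frac12$ on $N$ given subspaces of dimension at most $a$, with high probability.
- Independent uniform unit vectors in $\mathbb R^k$ have absolute inner product above $\mu$ with probability at most $2e^{-k\mu^2/2}$.

### A.1 Facts 1–2 and Proposition 1

*Proof of Fact 1.* Let $b=\lceil\gamma m/\log(en/m)\rceil$ for a small absolute constant $\gamma$. Then
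$$
b\log(en/b)\le\log(en)+\gamma(2+\log(1/\gamma))m .
$$
For large $K_0$, a scaled Gaussian matrix $A_0$ with $\lfloor m/2\rfloor$ rows therefore preserves norms within $1\pm\frac12$ on $V+S_{2l}+S_b$ with high probability.

Let $\eta=v+\nu+e\in\ker A_0$ with $v\in V$ and $\nu\in S_{2l}$. Split $e$ into blocks $e^1,e^2,\dots$ of $b$ entries in decreasing order of magnitude, so that $\sum_{j\ge2}\|e^j\|_2\le\|e\|_1/\sqrt b$. Then
$$
\|v+\nu+e^1\|_2\le2\Big\|A_0\sum_{j\ge2}e^j\Big\|_2\le3\|e\|_1/\sqrt b ,
$$
and hence $\|\eta\|_2\le4\|e\|_1/\sqrt b$. ∎

*Proof of Fact 2.* Suppose $G(z_0+tz)=G(z_0)+tv+o(t)$ as $t\to0$, and let $\eta\in\ker A$. By (3), the decoder recovers $G(z_0)$ exactly, so it also returns $G(z_0)$ on the signal $G(z_0)+t\eta$. Thus $t\|\eta\|_1\le Ct\|\eta-v\|_1+o(t)$ for $t>0$. Letting $t\to0$ and using the triangle inequality gives $\|v\|_1\le(C+1)\|v-\eta\|_1$. ∎

For a Gaussian output layer, multiply $W$ by an orthonormal basis of the $k$-dimensional range of the Jacobian of $H$. This gives a standard Gaussian matrix $B\in\mathbb R^{n\times k}$, and Fact 2 applies to every vector in its range.

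*Proof of Proposition 1.* Let $v$ be the first column of $B$, and let $\Pi$ project orthogonally onto the row space of $A$. With the stated probability, $\|\Pi v\|_2\le2\sqrt m$ and $\|v\|_1\ge n/2$. Since $\operatorname{dist}_1(v,\ker A)\le\|\Pi v\|_1\le2\sqrt{nm}$, Fact 2 gives the claim. ∎

### A.2 Lemma 1

Set
$$
s=\frac m\Lambda,\qquad R=(1+\varepsilon)\sqrt{2\Lambda},\qquad \rho=\frac{R}{nD},\qquad q=\lceil K^{-1/2}16^{-D}s\rceil .
$$
The hypotheses give $l\le s/K$ and $s\ge Kc^D/\Lambda\ge K16^D$. They also give $c/q\le16K^{-1/2}\Lambda(16/c)^{D-1}$ and $\log(en/q)\le\Lambda+\log(eK^{1/2}16^D\Lambda)$. Hence
$$
l,\ \ c^D/\Lambda,\ \ 16^Dq=o(s),\qquad c/q=o(\Lambda),\qquad \log(en/q)\le(1+o(1))\Lambda. \tag{5}
$$
The moment matrix has at most $m$ rows, and Fact 1 gives
$$
\|\eta\|_2=O(s^{-1/2})\operatorname{dist}_1(\eta,W\mathbb R^c+S_{2l})\qquad(\eta\in\ker A). \tag{6}
$$

**The event on $W$.** Write $P_E$ for the orthogonal projection onto a subspace $E\subseteq\mathbb R^c$. For a set $J$ of $j\ge1$ indices, consider
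$$
\sup_{\dim E\le M}\Big(\sum_{i\in J}|P_Ew_i|^2\Big)^{1/2}.
$$
This is a 1-Lipschitz function of $W$ with mean at most $\sqrt M(\sqrt j+\sqrt c)$. Apply concentration with $t=\sqrt{2j\log(en/j)}+2\sqrt c$ and take a union bound over $J$. Except with probability $ne^{-2c}$, for all such $J$ and $E$,
$$
\Big(\frac1j\sum_{i\in J}|P_Ew_i|^2\Big)^{1/2}\le a_j+3\sqrt{Mc/j},\qquad a_j:=\sqrt M+\sqrt{2\log(en/j)}. \tag{7}
$$
Since $j\log(en/j)$ increases with $j$, this implies
$$
\sum_{i\in J}|P_Ew_i|^2=O(m)\qquad\text{whenever }|J|\le s. \tag{8}
$$
Also $c=o(n)$. So, except with probability $3e^{-2c}$,
$$
\|W^\top W/n-I\|_{\rm op}=o(1),\qquad \|Wu\|_1\le(\sqrt{2/\pi}+o(1))\,n|u|\quad\text{for all }u. \tag{9}
$$
The total failure probability is below $1/n$. From now on we assume (7)–(9).

**Lemma 3.** *Let $\dim E\le M$, and let $I\subseteq[n]$ have at most $(M+1)l$ elements. There are a set $J\supseteq I$ and vectors $\phi_1,\dots,\phi_n\in E$ such that:*

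1. *$\sum_i\eta_i\phi_i=0$ for all $\eta\in\ker A$.*
2. *$|\phi_i|\le1$ for $i\notin J$, and $\sum_{i\in J}|\phi_i|^2=o(s)$.*
3. *The map $\Gamma u=\rho\sum_{i\notin J}\langle w_i,u\rangle\phi_i$ on $E$ satisfies $\|\Gamma-\mathrm{Id}\|_{\rm op}=o(1)$.*

*Proof.* Let $T$ be the odd polynomial of degree $D$ that equals $\sin(D\arcsin t)$ on $[-1,1]$. Up to sign, it is the Chebyshev polynomial. It satisfies
$$
T(t)^2\le1+(2t)^{2D}\quad(t\in\mathbb R),\qquad |T(t)-Dt|\le D^3t^3\quad(0\le t\le1). \tag{10}
$$
The first bound follows from $|T(t)|\le(|t|+\sqrt{t^2-1})^D$ for $|t|\ge1$. The second follows from $|\sin D\theta|\le D|\sin\theta|$, from $\sin x\ge x-x^3/6$, and from $t\le\arcsin t\le\pi t/2$.

Put $t_i=P_Ew_i$ and
$$
\phi_i=T(|t_i|/R)\,\frac{t_i}{|t_i|},
$$
with $\phi_i=0$ if $t_i=0$. Since $T(t)/t$ is a polynomial in $t^2$, each coordinate of $\phi_i$ is a fixed odd polynomial of degree at most $D$ evaluated at $w_i$. This proves property 1.

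Let $\tau_1\ge\dots\ge\tau_n$ be the sorted values of $|t_i|$. Let $J$ consist of $I$ and the indices of the $q$ largest values, so that $|J|=o(s)$. By (7) and (5),
$$
\tau_j\le a_j+3\sqrt{Mc/j},\qquad a_q+3\sqrt{Mc/q}\le R .
$$
Thus $|t_i|\le R$ and $|\phi_i|\le1$ outside those $q$ indices. By (10),
$$
\sum_{i\in J}|\phi_i|^2\le|J|+\sum_{j\le q}(2\tau_j/R)^{2D}.
$$
If $D=1$, the last sum is at most $4q$ by (7). If $D\ge3$, it is at most
$$
16^D\sum_{j\le q}(a_j/R)^{2D}+\sum_{j\ge1}\Big(\frac{144Mc}{R^2j}\Big)^D .
$$
The second term is $O(c^D/\Lambda)=o(s)$, because $144M/R^2\le72M/\Lambda\le1$. For the first, use $a_j\le R+\sqrt{2\log(q/j)}$, $R\ge2D$ and $\sqrt{2x}\le1+x/2$ to get
$$
(a_j/R)^{2D}\le e^{\sqrt{2\log(q/j)}}\le e\sqrt{q/j}.
$$
The first term is therefore at most $2e\,16^Dq=o(s)$. This proves property 2.

Finally, (10) gives $|\phi_i-Dt_i/R|\le(D|t_i|/R)^3$ for $i\notin J$. Hence
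$$
\Big\|\Gamma-\frac1n\sum_{i\notin J}t_it_i^\top\Big\|_{\rm op}
\le\frac{D^2}{nR^2}\sum_{j>q}\tau_j^4
=\frac{D^2}{nR^2}\,O(n+c^2/q)=o(1).
$$
Here we used $\sum_ja_j^4=O(n)$ and $c^2/q\le m\Lambda\le n$. By (8) and (9), the operator $\frac1n\sum_{i\notin J}t_it_i^\top$ differs from the identity on $E$ by $o(1)+O(m/n)=o(1)$. This proves property 3. ∎

*Proof of Lemma 1.* Write $\sigma_j=\|e_j\|_1$, and index the explanations by $0,\dots,M$ so that $\sigma_0$ is smallest. Apply Lemma 3 with $E=\operatorname{span}\{u_j-u_0\}$ and with $I$ the union of the supports of the $\nu_j$.

The vector
$$
\eta_j=W(u_j-u_0)+(\nu_j-\nu_0)+(e_j-e_0)
$$
lies in $\ker A$, so $\|\eta_j\|_2=O(\sigma_j/\sqrt s)$ by (6). Property 2 and Cauchy–Schwarz give $|\sum_{i\in J}\eta_{j,i}\phi_i|\le o(1)\sigma_j$.

Set $\xi_j=\rho\sum_{i\notin J}e_{j,i}\phi_i$, so that $|\xi_j|\le\rho\sigma_j$. The deviations $\nu_j$ vanish outside $J$, and property 1 therefore yields
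$$
|\Gamma(u_j-u_0)+\xi_j-\xi_0|\le o(1)\rho\sigma_j .
$$
By property 3, this implies $|u_j-u_0|=O(\rho\sigma_j)$. The same estimate then holds with $\Gamma$ replaced by the identity. Consequently $\bar u=u_0+\xi_0$ satisfies
$$
|\bar u-u_j|\le|\xi_j|+o(1)\rho\sigma_j\le(1+\varepsilon)\rho\sigma_j
$$
for every $j$. ∎

### A.3 Lemma 2

*Proof.* Let $U$ be the row space of $A$. By linear programming duality,
$$
\operatorname{dist}_1(Bg,\ker A)=\max\{\langle f,Bg\rangle: f\in U,\ \|f\|_\infty\le1\}.
$$
Choose a maximizer $f(g)$ measurably among the finitely many vertices of this polytope. Replacing it by $(f(g)-f(-g))/2$, which is also a maximizer, makes it odd in $g$.

Put $\theta_i=b_i/|b_i|$ and $\tilde f_i(g)=f_i(g)|b_i|/\max_j|b_j|$. The vectors $\tilde f(g)$ lie in $[-1,1]^n$ and in a fixed subspace of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto that subspace. Define
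$$
F(t)=\frac1n\sum_i\mathbb E\big[\tilde f_i(g)\mid\langle\theta_i,g\rangle=t\big].
$$
Then $F$ is odd and $|F|\le1$. For $\psi$ in Gaussian $L_2$, let $\Psi$ be the random vector with entries $\psi(\langle\theta_i,g\rangle)$. We have
$$
\langle F,\psi\rangle=\frac1n\,\mathbb E\langle\tilde f(g),\Psi\rangle .
$$
Taking $\psi(t)=t$ proves the first assertion.

Now let $\psi$ be the part of $F$ of Hermite degree at least $d$. The matrix $\Sigma=\mathbb E\Psi\Psi^\top$ has entries $\Sigma_{ij}=\sum_{a\ge d}\hat F_a^2\langle\theta_i,\theta_j\rangle^a$. Its diagonal entries equal $\|\psi\|^2$, and its other entries have magnitude at most $\mu^d\|\psi\|^2$. Also $\operatorname{tr}\Pi\le m$ and $\sum_{i,j}|\Pi_{ij}|\le n\|\Pi\|_F\le n\sqrt m$. Since $\|\tilde f(g)\|_2\le\sqrt n$, we obtain
$$
\|\psi\|^4=\langle F,\psi\rangle^2\le\frac1n\,\mathbb E\|\Pi\Psi\|_2^2=\frac1n\operatorname{tr}(\Pi\Sigma)\le\Big(\frac mn+\sqrt m\,\mu^d\Big)\|\psi\|^2 .
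$$
This proves the second assertion. ∎

### A.4 Theorem 1

**Lemma 4.** *Suppose that any $M+1$ or fewer members of a nonempty family of closed Euclidean balls have a common point, where $M\ge1$. After each radius is multiplied by $1+2/\sqrt M$, all the balls have a common point.*

*Proof.* Let $r$ be the infimum of the radii. If $r=0$, take balls whose radii tend to zero. By pairwise intersection, their centers form a Cauchy sequence whose limit lies in every ball.

If $r>0$, choose a ball $B_0$ with center $p_0$ and radius $r_0\le2r$. Given $B_0,\dots,B_i$ with $i\le M$, let $p_i$ be the point of their intersection nearest to $p_0$. If $i<M$ and some ball is at distance more than $r_0/\sqrt M$ from $p_i$, call it $B_{i+1}$. The nearest point property gives
$$
|p_{i+1}-p_0|^2\ge|p_i-p_0|^2+|p_{i+1}-p_i|^2>|p_i-p_0|^2+r_0^2/M .
$$
Taking $M$ such steps would contradict $p_M\in B_0$. Hence some $p_i$ is within $2r/\sqrt M$ of every ball. ∎

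**Proof of (a).** Take $M=\lceil4/\varepsilon^2\rceil$ and keep the notation and event of A.2. By Lemmas 1 and 4, Step 1 of the decoder succeeds for every $y$ in the range of $A$, with $\lambda=(1+\varepsilon)^2\rho$.

Write $x=Wu+\nu+e$ with $\nu\in S_l$, and put $\sigma=\|e\|_1$. This is an explanation of $Ax$. Hence $|\hat u-u|\le\lambda\sigma$, and (6) gives
$$
\delta:=\sqrt l\,\|x-x^0\|_2\le o(1)\sigma .
$$
Let $a=x-W\hat u$ and $a^0=x^0-W\hat u$. Let $I$ be the support of $\nu$, and let $I^0$ be the index set kept in Step 3. On any $l$ coordinates, $a$ and $a^0$ differ by at most $\delta$ in $\ell_1$. Therefore $\|a_{I^0}\|_1\ge\|a_I\|_1-2\delta$, and
$$
\|x-\Delta(Ax)\|_1=\|a-a^0_{I^0}\|_1\le\|a_{I^c}\|_1+3\delta\le\|W(u-\hat u)\|_1+\sigma+3\delta .
$$
By (9) and $D=o(\sqrt\Lambda)$, this is at most
$$
\big((1+\varepsilon)^3+o(1)\big)\frac{2}{\sqrt\pi}\frac{\sqrt\Lambda}{D}\,\sigma .
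$$
The infimum of $\sigma$ over such decompositions is at most $\sigma_{l,G}(x)$. Rescaling $\varepsilon$ proves the bound on $C_m$.

For the Sparse-Gen program, write $x=G(z)+\nu$ with $z$ arbitrary. Take any set $I$ of $l$ indices and put $\sigma=\|\nu_{I^c}\|_1$. Given a solution $(\hat z,\hat\nu)$ of (2), set $u=H(\hat z)-H(z)$ and $h=\hat\nu-\nu$. The error is $\eta=Wu+h\in\ker A$.

Both $(u,h_I,h_{I^c})$ and $(0,0,0)$ explain $y=0$, so Lemma 1 gives $|u|\le(1+\varepsilon)\rho\|h_{I^c}\|_1$. By (6), and by (8) with $E=\operatorname{span}\{u\}$,
$$
\|h_I\|_1\le\sqrt l\,\|\eta\|_2+O(\sqrt{lm})\,|u|\le O\big(\sqrt{l/s}+mR/n\big)\|h_{I^c}\|_1\le o(1)\|h_{I^c}\|_1 .
$$
The inequality $\|\hat\nu\|_1\le\|\nu\|_1$ implies $\|h_{I^c}\|_1\le\|h_I\|_1+2\sigma$. Hence $\|h\|_1\le(2+o(1))\sigma$, and (9) gives
$$
\|\eta\|_1\le\|Wu\|_1+\|h\|_1\le\big(2(1+\varepsilon)^2+o(1)\big)\frac{2}{\sqrt\pi}\frac{\sqrt\Lambda}{D}\,\sigma .
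$$
Take the infimum over $z$ and $I$, and rescale $\varepsilon$. ∎

**Proof of (b).** Let $B$ be the Gaussian matrix from A.1. With probability at least $1-1/n$, all its rows have length $(1+o(1))\sqrt k$ and satisfy the hypothesis of Lemma 2 with $\mu=\sqrt{8\log n/k}$. Fix such a $B$.

Suppose that $A$ and $\Delta$ satisfy (3), and let $F$ be given by Lemma 2. Averaging Fact 2 over $v=Bg$ gives
$$
(C+1)\hat F_1\ge\sqrt{2/\pi}-o(1). \tag{11}
$$
Now put $R=\sqrt{2(1-\varepsilon)\Lambda}$. We will show that $\hat F_1\le(1+o(1))D/R$.

Let $d$ be the least integer with $d\ge D+2$ and $\sqrt m\,\mu^d\le m/n$. Since $F$ is odd, $\hat F_{D+1}=0$. We may thus write $F=P+Q+Z$, where the three terms contain the Hermite degrees $j\le D$, $D+2\le j<d$ and $j\ge d$, respectively.

*The high degrees.* Lemma 2 gives $\|Z\|^2\le2e^{-\Lambda}$. Hence
$$
\int_{-R}^RZ(t)^2\,dt\le\sqrt{2\pi}\,e^{R^2/2}\|Z\|^2\le6e^{-\varepsilon\Lambda}. \tag{12}
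$$

*The middle degrees.* For $D+2\le j<d$, Lemma 2 gives $\hat F_j^2\le2\sqrt m\,\mu^j$. The orthonormal Hermite polynomials satisfy $|h_j(t)|\le(1+|t|)^j$, by induction from $\sqrt{j+1}\,h_{j+1}=th_j-\sqrt j\,h_{j-1}$.

Let $\omega=\sqrt\mu\,(1+R)$. Since $1+R\le2\sqrt{\log n}$, we have $\omega^4\le128\log^3n/k$, and in particular $\omega\le\frac12$. The hypothesis on $m$ now gives
$$
\max_{[-R,R]}|Q|\le3m^{1/4}\omega^{D+2}\le3\Big(\frac{128}{\log n}\Big)^{(D+2)/4}=o(1/R). \tag{13}
$$

*The low degrees.* Let $N=\max_{[-R,R]}|P|$. For polynomials of degree at most $D$, the Markov and Bernstein inequalities (see Borwein and Erdélyi, 1995) state that
$$
|P'(t)|\le\frac{D^2N}{R},\qquad |P'(t)|\le\frac{DN}{\sqrt{R^2-t^2}}\qquad(|t|<R).
$$
By the first inequality and $D\le R$, we have $|P|\ge(1-1/R)N$ on some subinterval of $[-R,R]$ of length $R^{-2}$. By (12), $|Z|\le\sqrt6\,Re^{-\varepsilon\Lambda/2}=o(1)$ on a subset of this interval of positive measure. Together with (13) and $|F|\le1$, this shows that $N\le1+o(1)$.

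Since $P(0)=0$, integrating the second inequality gives
$$
|P(t)|\le DN\arcsin\frac{|t|}{R}\le DN\Big(\frac{|t|}{R}+\frac{|t|^3}{R^3}\Big)\qquad(|t|\le R).
$$

Let $\zeta\sim N(0,1)$. Splitting $\hat F_1=\mathbb E[\zeta F(\zeta)]$ at $|\zeta|=R$, we get
$$
\hat F_1\le DN\Big(\frac1R+\frac3{R^3}\Big)+\max_{[-R,R]}|Q|+\|Z\|+\mathbb E\big[|\zeta|\mathbf 1_{|\zeta|>R}\big]\le(1+o(1))\frac DR .
$$
By (11),
$$
C+1\ge\big(\sqrt{1-\varepsilon}-o(1)\big)\frac2{\sqrt\pi}\frac{\sqrt\Lambda}{D}.
$$
Since $\sqrt\Lambda/D\to\infty$ and $\sqrt{1-\varepsilon}>1-\varepsilon$, the claim follows. ∎

### A.5 Corollary 1

*Proof.* Let $K\ge2$ be as in Theorem 1 for $\varepsilon=\frac12$. Take $K_1\ge2K$ large enough for Fact 1 to apply, and put $\alpha=\log m/\log k\ge1$.

For the lower bound, applying (3) to $0$ and to a nonzero vector in $\ker A$ shows that $C_m\ge1$. Let $D$ be the least odd integer with $D\ge5\alpha$. Then $D\le7\alpha$ and $(k/\log^4n)^{D+2}\ge k^{D/5}\ge m$. If $\Lambda\ge KD^2$, Theorem 1(b) gives $C_m=\Omega(\sqrt\Lambda/\alpha)$. Otherwise $\sqrt\Lambda/\alpha=O(1)$, and $C_m\ge1$ suffices.

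For the upper bound, suppose first that $\Lambda<K$. Use the matrix $A_0$ and output $x^0$. Fact 1 and $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ give $C_m=O(1)$.

If $\Lambda\ge K$, let $D$ be the largest odd integer with $KD^2\le\Lambda$ and $2Kk^D\le m$. Theorem 1(a) gives $C_m=O(\sqrt\Lambda/D)$. By maximality, either $\sqrt\Lambda/D\le3\sqrt K$, or $m<2Kk^{D+2}\le k^{D+3}$ and hence $D\ge\alpha/4$. Both cases give the claim. ∎

### A.6 Theorem 2

*Proof.* Index the coordinates by $t\in\{0,1\}^r$. Let $G$ map the coefficients of a multilinear polynomial of degree at most $d$ to its table of values. For $a\in\{0,1\}^r$, consider the Walsh vector $\chi_a(t)=(-1)^{\langle a,t\rangle}$.

By Hoeffding's inequality, the integer $\langle a,t\rangle$ is within $d/2$ of its mean for all but $2ne^{-d^2/(2r)}\le l$ points $t$. This window contains at most $d+1$ integers $j$, so a polynomial of degree at most $d$ interpolates $(-1)^j$ on it. Substituting $j=\langle a,t\rangle$ and using $t_i^2=t_i$ shows that $\chi_a\in S_{l,G}$.

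Suppose that (4) holds with $m\le n/2$. Let $\Pi$ project orthogonally onto the row space of $A$. The vectors $\chi_a/\sqrt n$ form an orthonormal basis, so $\|\Pi\chi_a\|_2^2\le m$ for some $a$. The vector $\eta=\chi_a-\Pi\chi_a\in\ker A$ then satisfies
$$
\sigma_{l,G}(\eta)\le\sqrt{nm},\qquad \|\eta\|_p\ge n^{1/p-1}\langle\eta,\chi_a\rangle\ge n^{1/p}/2 .
$$
Since $\Delta(0)=0$, guarantee (4) gives $n^{1/p}/2\le Cl^{1/p-1}\sqrt{nm}$. This rearranges to the stated lower bound.

For the converse, put $b=l(n/l)^{2/p-1}$, so that $l\le b\le n$. Let $m$ be a large multiple of $k+b\log(en/l)$. If $m\ge n$, measure every coordinate. Otherwise, Fact 1 shows that an explanation of least cost gives $\|x-x^0\|_2=O(b^{-1/2})\sigma_{l,G}(x)$. Hölder's inequality and the identity $n^{1/p-1/2}b^{-1/2}=l^{1/p-1}$ give (4). ∎
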